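# The Price of Local Sparsification in Differentially Private Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to reduce the accuracy loss of user-level private federated averaging is to reshape local updates before they are clipped. Cheng et al. (CVPR 2022) regularize each update, keep $s$ of its $d$ coordinates, and state the rate $\tilde O(\sqrt d/(N\epsilon))$ for the squared gradient norm with $N$ agents. We determine how far this approach can go. We keep their server, which averages the uploads, adds Gaussian noise to every coordinate, and uses constant hyperparameters chosen independently of the losses. Agents may run any memoryless, translation-equivariant rule, with unlimited computation and data-dependent masks. For smooth Lipschitz losses and $\epsilon=O(\sqrt{\log(1/\delta)})$, the best worst-case rate is
$$\min\Big\{1,\ \frac{d\sqrt{\log(1/\delta)}}{\sqrt s\,N\epsilon}\Big\}$$
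up to a factor $O(\log N)$. Hence no such rule improves the dense rate by more than a logarithm, and sparsification worsens it by about $\sqrt{d/s}$. We also show that when agents remember past global models, sparsification adds only the square of this rate to the dense rate. That squared term is unavoidable for any sparse uploads to this server.

## 1. Introduction

In federated learning (FL), many agents train one model while their data stay on their devices. The trained model can still reveal information about an agent. DP-FedAvg [1] limits this leakage by clipping every local update and adding Gaussian noise, which gives user-level differential privacy (DP).

Both operations reduce accuracy. Cheng, Wang, Zhang and Cheng [2] address the problem on the agent side. Their Bounded Local Update Regularization (BLUR) penalizes long updates, and their Local Update Sparsification (LUS) keeps the $s$ most useful coordinates. The server and the noise are unchanged. Their Corollary 1 states the rate $\tilde O(\sqrt d/(N\epsilon))$, with no dependence on $s$.

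This raises two questions. Can a better regularizer, local solver or mask give a better rate? Is sparsification free? A counterexample to one method answers neither, because another method may avoid it. Lower bounds for general private algorithms do not answer them either, because algorithms with a different server achieve faster rates [3, 4].

We therefore keep the server fixed, with constant hyperparameters and noise on all coordinates, and optimize over the local rule. Write $a=d\sqrt{\log(1/\delta)}/(\sqrt sN\epsilon)$. Suppose that $a\le1$, that $\epsilon=O(\sqrt{\log(1/\delta)})$, and that the smoothness, the gradient bound and the initial gap equal one. Our contributions are as follows.

- Every memoryless, translation-equivariant rule with $s$-sparse uploads has worst-case error $\Omega(a/\log N)$. This holds for any number of rounds and any cohort size, on convex losses, for both the final model and the average over rounds.
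- An explicit rule in this class has average error $O(a)$, so the lower bound is tight up to one logarithm.
- With full participation and memory of past models, the final error can be reduced to $O(a\sqrt{s/d}+a^2)$. The term $a^2$ is necessary even for agents that know all the data.

The main technical step bounds how much entropy one round of local updates can remove from the global model.

## 2. Related Work

Zhang et al. [5] obtained the rate $\tilde O(\sqrt d/(N\epsilon))$ for DP-FedAvg. Gradient differences improve it to $\tilde O((\sqrt d/(N\epsilon))^{4/3})$ [3, 4]. The lower bound of Arora et al. [3] for all private algorithms corresponds to a squared gradient norm of order $d/(N\epsilon)^2$. Our bound concerns a narrower class of protocols and is polynomially larger, already for $s=d$.

Sparse updates with dense noise are also used in [6]. Other methods fix a common mask and perturb only the retained coordinates [7, 8]. They change the server and are outside our model. A factor of the form $\sqrt{d/s}$ appears in upper bounds for compression applied after local noise [9]. For mean estimation with a freely designed decoder, substantial compression is compatible with optimal private accuracy [10].

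The closest negative results concern particular operators. Beznosikov et al. [11] show that Top-1 and related deterministic compressors can prevent convergence. Koloskova et al. [12] bound the bias of clipping from below, and Wang [13] does so for non-private local updates given by a fixed filter. Our bound also covers unbiased, randomized and time-varying rules that see the entire local loss. We know of no earlier matching bound for this class.

The proof borrows several ideas from information theory. The entropy-power recursion comes from data-rate theorems in control [14]. Comparing entropies through a smoothed density follows Polyanskiy and Wu [15]. Liu and Özgür [16] used Borell's reverse hypercontractivity [17] to bound the conditional entropy of a message, and our subsampling is a form of Maurey's empirical method. We combine these tools in a decoding argument over several scales. The combination handles discontinuous rules and a finite population that is reused in every round.

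## 3. Preliminary

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $h$, $H$ and $I$ for differential entropy, Shannon entropy and mutual information.

### 3.1. Federated Learning

Agent $i\in[N]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$. Training starts at $w^0=0$. Let $\mathcal F$ be the set of instances in which every $\nabla f_i$ is $L$-Lipschitz, $\|\nabla f_i\|\le G$, and $f(0)-\inf f\le F$. With one sample per agent, these instances satisfy Assumptions 1–4 of [2].

### 3.2. DP-FedAvg with Sparse Uploads

Let $\mathcal U_s$ be the set of vectors of norm at most one with at most $s$ nonzero coordinates, where $1\le s\le d$. In each of $T$ rounds, the server draws a fresh uniform cohort $\mathcal P_t$ of $P$ agents. We use a fixed cohort size $P$, the parameter in which the theorems of [2] are stated. The update is
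$$w^{t+1}=w^t+u^t+\tau\xi^t,\qquad u^t=\frac\eta P\sum_{i\in\mathcal P_t}U_i^t,\qquad \tau=\eta\beta\sqrt T, \tag{1}$$
where $U_i^t\in\mathcal U_s$ and the $\xi^t$ are independent standard Gaussian vectors.

In the notation of [2], $U_i^t$ is the clipped update divided by the clipping threshold $S$. Also $\eta=\eta_gS$ and $\beta=\sigma/(P\sqrt T)$, where $\eta_g$ is the server step and $\sigma$ is the noise multiplier. Their privacy calibration reads
$$\beta=\frac{c_2\sqrt{\log(1/\delta)}}{N\epsilon} \tag{2}$$
for an absolute constant $c_2$. It uses only the bound $\|U_i^t\|\le1$, so it is the same for all local rules. We state our results in terms of $\beta$. The values $\eta,T,P$ may depend on all problem parameters, but not on the instance.

### 3.3. Local Update Rules

**Definition 1.** A *local rule* has the form
$$U_i^t=\mathcal R_{t,i}\big(f_i(w^t+\cdot\,),\ \omega\big)\in\mathcal U_s .$$
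The maps $\mathcal R_{t,i}$ are arbitrary, subject to measurability in $(w^t,\omega)$. The seed $\omega$ may be shared, and is independent of the losses, cohorts and noise.

Thus the agent sees its whole loss in coordinates centered at the current model, which is translation equivariance. It retains nothing from earlier rounds. Local gradient descent, proximal or exact local minimization, normalization and top-$s$ selection all have this form. So does BLUR followed by LUS, with ties broken so that $s$ entries are kept.

**Assumption 1.** $LF\ge G^2$ and $\beta\ge1/N$.

Under (2), the second condition says $\epsilon\le c_2\sqrt{\log(1/\delta)}$. Throughout, we put
$$a=\frac{d\beta}{\sqrt s},\qquad \Gamma=\min\{G^2,\ G\sqrt{LF}\,a\},\qquad \Lambda=\log(eN).$$

## 4. Methodology

We first identify the trade-off that a local rule cannot avoid. Replacing $f_i(w)$ by $(L/G^2)f_i(Gw/L)$, we take $L=G=1$ and $F\ge1$ in this section and in the Appendix. In this section we also suppose $N\ge d/s$, so that
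$$1\ \ge\ \Gamma\ \ge\ \frac d{sN}\ \ge\ \frac1N. \tag{3}$$

Let $\theta=(1,\dots,1)/\sqrt d$. Every $U\in\mathcal U_s$ satisfies $|\langle\theta,U\rangle|\le\sqrt{s/d}$. So the uploads can move the model along $\theta$ by at most $D$ in total, where
$$D=\eta T\sqrt{s/d},\qquad\text{and}\qquad d\tau^2T=D^2a^2. \tag{4}$$
A small $D$ keeps the model from reaching a distant minimizer. A large $D$ injects more noise than the agents can remove. We use one instance for each case. Both are built from the Huber function $\ell$, equal to $\|x\|^2/2$ for $\|x\|\le1$ and to $\|x\|-1/2$ otherwise.

### 4.1. The Slope Instance

Draw a uniform sign $\varsigma$. A fraction $\gamma$ of the agents hold $\ell(\langle\theta,w\rangle-\varsigma F/\gamma)$, and the others hold the zero function. Only the first group knows in which direction to move.

**Lemma 1.** For every $C_0\ge1$ there is an $N_0$ with the following property. If $N\ge N_0$ and $D\le C_0F\Lambda/\Gamma$, then for a suitable $\gamma$ the slope instance lies in $\mathcal F$, and every local rule satisfies
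$$\mathbb E\|\nabla f(w^t)\|^2\ge\frac{\Gamma}{64C_0\Lambda}\qquad\text{for all }t\le T.$$

### 4.2. The Bowl Instance

Let $f_i(w)=\ell(w-z_i)$, where $Z=(z_1,\dots,z_N)$ has independent entries
$$z_i\sim\mathcal N(0,b^2I),\qquad b^2=\frac1{640\,d\Lambda}.$$
The upload of agent $i$ depends on the instance and the model only through $z_i-w^t$. The agent therefore has difficulty separating the noise in $w^t$ from its own offset $z_i$.

To quantify this, let $K\ge1$ be the least integer with $4^{-K}\le\Gamma$, and set
$$\nu_k=2^{-k}b,\qquad \nu^{-2}=\sum_{k=1}^K\nu_k^{-2}.$$
Let $g$ be a standard Gaussian vector independent of everything else.

**Lemma 2 (Entropy Removed in One Round).** Fix a local rule and its seed, and suppose $0<\eta\le\sqrt{d/s}$. On the bowl instance, for every $t<T$,
$$h(w^t+u^t+\nu g)\ \ge\ h(w^t+\nu g)-C\eta\sqrt{sd}\,\Lambda^2 .$$

The loss is linear in $\eta$, and the bound does not depend on $P$ or $T$. Balancing it against the entropy added by the noise gives the second case.

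**Lemma 3.** There is an absolute constant $C_0\ge1$ with the following property. Condition the bowl instance on $\max_i\|z_i\|\le1/4$. It then lies in $\mathcal F$, and if $D\ge C_0F\Lambda/\Gamma$, every local rule satisfies
$$\mathbb E\|\nabla f(w^t)\|^2\ge c\,\Gamma/\Lambda\qquad\text{for }T/2\le t\le T.$$

## 5. Theoretical Results

All results concern protocol (1) under Assumption 1. The proofs are in the Appendix.

### 5.1. Local Rules

**Theorem 1 (Lower Bound).** For all $N,d,s,\eta,T,P$, there is a distribution over instances in $\mathcal F$ with convex losses such that every local rule satisfies
$$\mathbb E\|\nabla f(w^t)\|^2\ \ge\ \frac{c\,\Gamma}{\log(eN)}\qquad\text{for }T/2\le t\le T.$$

**Theorem 2 (Upper Bound).** For every $P$ and every $T\ge1/(d\beta^2)$, there are a value of $\eta$ and a local rule such that, on every instance in $\mathcal F$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|^2\le3\Gamma .$$
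The rule uses one gradient per upload.

Substituting (2) gives the privacy-utility trade-off.

**Corollary 1.** Let $L=G=F=1$ and use calibration (2). Minimize the worst-case value of $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w^t)\|^2$ over $\eta,T,P$ and all local rules. The result lies between $c/\log(eN)$ and $C$ times
$$\min\Big\{1,\ \sqrt{\frac ds}\cdot\frac{\sqrt{d\log(1/\delta)}}{N\epsilon}\Big\}.$$

This has two consequences for [2]. First, no replacement of BLUR and LUS by a local rule improves their stated rate by more than logarithmic factors. Second, that rate cannot hold with constants independent of $s$. Indeed, under the hypothesis of their Corollary 1 the clipping weights $\overline\alpha^t$ equal one, so their criterion is the one above. These worst-case statements do not conflict with their experiments, which keep a constant fraction of the coordinates.

### 5.2. Agents with Memory

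We now remove the restrictions of Definition 1.

**Theorem 3 (Arbitrary Uploads).** For all $N,d,s,\eta,T,P$, there is an instance in $\mathcal F$ with identical convex losses on which
$$\mathbb E\|\nabla f(w^t)\|^2\ge c\,\Gamma^2/G^2\qquad\text{for }T/2\le t\le T.$$
This holds even if $U_i^t\in\mathcal U_s$ depends on all losses and on everything that precedes $\xi^t$.

**Theorem 4 (Upper Bound with Memory).** Let $P=N$. Suppose each agent may use its own loss, a shared seed and the models $w^0,\dots,w^t$. There are $\eta$, $T$ and uploads in $\mathcal U_s$ such that, on every instance in $\mathcal F$,
$$\mathbb E\|\nabla f(w^T)\|^2\le C\big(G\sqrt{LFd}\,\beta+\Gamma^2/G^2\big).$$

The first term is the dense rate, and Theorem 3 is tight whenever the second term dominates. For example, let $L=G=F=s=1$ and $1/\beta=N=d^{3/2}$. Every local rule has worst-case final error $\tilde\Omega(d^{-1/2})$, while the optimum with memory is $\Theta(d^{-1})$. So Theorem 1 needs its restriction on memory.

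## 6. Conclusion

We determined, up to a factor $O(\log N)$, the best rate that memoryless, translation-equivariant local updates can achieve in DP-FedAvg. In the worst case, extra local computation does not help beyond that factor, and sparsifying under dense noise costs $\sqrt{d/s}$. A better guarantee requires leaving this model, for example through memory or a different server. Our lower bounds do not cover server momentum, time-varying server steps or thresholds, or hyperparameters tuned to the instance. We leave these cases and the remaining logarithm open.

## Appendix

### A. Three Information Inequalities

Let $g_1,\dots,g_K$ be standard Gaussian vectors, independent of each other and of everything else. For a random vector $v$ with finite second moment, put
$$Y(v)=(v+\nu_kg_k)_{k\le K}.$$
The weighted mean $\nu^2\sum_k\nu_k^{-2}Y_k(v)$ has the law of $v+\nu g$. The differences $Y_k(v)-Y_1(v)$ are independent of this mean, and their law does not involve $v$. Hence
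$$h(Y(v))=h(v+\nu g)+\text{a constant that does not depend on }v. \tag{5}$$

**Lemma 4.** Let $e=(e_1,\dots,e_K)$ be square integrable with $\mathbb E[e\mid v]=0$, and let $(v,e)$ be independent of $(g_k)$. Then
$$h(Y(v)+e)\le h(Y(v))+\sum_k\frac{\mathbb E\|e_k\|^2}{2\nu_k^2}.$$

*Proof.* Let $p$ be the density of $Y=Y(v)$, and let $Q(y)=\sum_k\|y_k\|^2/(2\nu_k^2)$. The function $\log p+Q$ is the logarithm of a Laplace transform, so it is convex. Therefore
$$-\log p(Y+e)\le-\log p(Y)-\langle\nabla\log p(Y),e\rangle+Q(e).$$
The score $\nabla\log p(Y)=-\mathbb E[(g_k/\nu_k)_k\mid Y]$ is square integrable, and $\mathbb E[e\mid Y]=0$. So the middle term has mean zero. Finally, $h(Y+e)\le-\mathbb E\log p(Y+e)$. ∎

**Lemma 5.** Let $\varphi:\mathbb R^d\to[0,1]$ be measurable and let $0<\rho<1$. Put $T_\rho\varphi(x)=\mathbb E\varphi(\rho x+\sqrt{1-\rho^2}\,g)$. Then
$$\mathbb E\log T_\rho\varphi(g)\ge\frac{\log\mathbb E\varphi(g)}{1-\rho^2}.$$

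*Proof.* Borell's inequality [17] states that $\|T_\rho\varphi\|_q\ge\|\varphi\|_p$ under the Gaussian measure, whenever $\varphi\ge0$, $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Here $\|\cdot\|_0$ is the geometric mean. Take $q=0$ and $p=1-\rho^2$, and use $\varphi^p\ge\varphi$. ∎

**Lemma 6.** On the bowl instance with a fixed seed and $\eta>0$, we have $I(Z;w^t)\le3d\Lambda$ for all $t\le T$.

*Proof.* The case $t=0$ is trivial. Otherwise let $m=\min\{t,\lceil d\beta^2T\rceil\}$, so that $t/m\le N^2$. We claim
$$h(w^t\mid Z)\ge\tfrac d2\log(2\pi m\tau^2)-d.$$
For $m=1$, the last noise vector alone gives this bound.

For $m\ge2$ we have $m\le2d\beta^2T$. Condition on $Z$ and $w^{t-m}$. By the chain rule and convexity of relative entropy, the law of $w^t$ has relative entropy at most $m\eta^2/(2\tau^2)\le d$ with respect to $\mathcal N(w^{t-m},m\tau^2I)$. The density of this Gaussian is at most $(2\pi m\tau^2)^{-d/2}$, and the claim follows.

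On the other hand,
$$\mathbb E\|w^t\|^2\le2t^2\eta^2+2td\tau^2\le4N^2td\tau^2\le4N^4md\tau^2 .$$
Gaussians maximize entropy for a given second moment, so $I(Z;w^t)\le\frac d2\log(4eN^4)+d\le3d\Lambda$. ∎

### B. Proof of Lemma 2

Write $w=w^t$, $u=u^t$ and $U_i=\psi_i(z_i-w)$, where the maps $\psi_i$ are deterministic. Put $B=4s\Lambda$. By (3),
$$4^K\le4sN/d,\qquad K\le\Lambda,\qquad \sqrt B/b\le C\sqrt{sd}\,\Lambda. \tag{6}$$

We view $w$ at the $K$ resolutions $\nu_k$, and at each one we replace $u$ by a subsample of suitable size. The uploads needed at one resolution are then decoded from the previous one.

**Step 1: rounding.** Round each coordinate of $U_i$, independently and without bias, to a neighboring multiple of $1/(N\sqrt s)$. Call the result $V_i$. Given $U_i$, its variance is at most $N^{-2}$ and its second moment is at most $2$.

The vector $N\sqrt s\,V_i$ is integral and $s$-sparse, with $\ell_1$ norm at most $2sN$. Since $d/s\le N$, the number of possible values is at most
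$$\binom ds2^s\binom{2sN+s}s\le(6e^2N^2)^s\le e^B.$$

**Step 2: subsampling.** Set
$$m_k=\frac{4^k\eta}{b\sqrt B},\qquad q_k=\min\{1,m_k/P\},\qquad q_0=0.$$
Give each agent an independent uniform label $r_i\in(0,1]$. Define
$$A_k=\{i\in\mathcal P_t:q_{k-1}<r_i\le q_k\},\qquad u_k=\frac\eta{Pq_k}\sum_{i\in A_1\cup\dots\cup A_k}V_i,$$
and let $A=\bigcup_kA_k$.

Given $(Z,w,\mathcal P_t)$, the vector $u_k$ is a sum of $P$ independent terms and has mean $u$. Its variance is at most $2\eta^2/m_k$ if $q_k<1$, and at most $\eta^2/N^2$ if $q_k=1$.

Let $W=Y(w)$ and $X=(W_k+u_k)_{k\le K}$. Lemma 4 with $v=w+u$ and $e_k=u_k-u$ gives
$$h(X)-h(Y(w+u))\le\frac{K\eta\sqrt B}b+\frac{4^K\eta^2}{b^2N^2}\le C\eta\sqrt{sd}\,\Lambda^2. \tag{7}$$
For the last step, (6) bounds the second term by $Cs\Lambda\eta^2/N$, and $s\eta\le\sqrt{sd}$.

**Step 3: decoding.** In this step and the next, fix the cohort and the labels. This does not change the law of $(Z,w)$.

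Let $M_k=(V_i)_{i\in A_k}$ and $M=(M_1,\dots,M_K)$. Given $M$, the vector $X$ is a translate of $W$. Thus
$$h(W)-h(X)=I(W;M)-I(X;M)=H(M\mid X)-H(M\mid W).$$
Since $(g_k)$ is independent of $(M,w)$, we have $H(M\mid W)\ge H(M\mid w)$. Moreover, $X$ and $M_1,\dots,M_{k-1}$ determine $W_{k-1}=X_{k-1}-u_{k-1}$. The chain rule gives
$$h(W)-h(X)\le B|A_1|+\sum_{k=2}^K\sum_{i\in A_k}H(V_i\mid W_{k-1})-H(M\mid w). \tag{8}$$

**Step 4: comparison with fresh agents.** Let $\varphi_{i,x}(y)$ be the probability that $\psi_i(y)$ is rounded to $x$. Define
$$p_i(x\mid w)=\mathbb E_g\,\varphi_{i,x}(bg-w),\qquad J_i=\mathbb E\log\frac1{p_i(V_i\mid w)}\ge0.$$
So $p_i(\cdot\mid w)$ is the law that $V_i$ would have if $z_i$ were independent of $w$.

Put $\iota_i=I(z_i;w,z_1,\dots,z_{i-1})$. Because the $z_i$ are independent, the chain rule gives $\sum_i\iota_i=I(Z;w)$. It also gives $I(z_E;w)\le\sum_{i\in E}\iota_i$ for every $E\subseteq[N]$.

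The quantity $\sum_{i\in E}J_i-H(V_E\mid w)$ is the expected relative entropy of the law of $V_E$ given $w$ with respect to $\prod_{i\in E}p_i(\cdot\mid w)$. By data processing, it is at most $I(z_E;w)$. Taking $E=A$ and $E=\{i\}$ yields
$$H(M\mid w)\ge\sum_{i\in A}(J_i-\iota_i),\qquad J_i\le B+\iota_i. \tag{9}$$

Now let $k\ge2$ and $\rho=2^{1-k}$, so that $W_{k-1}=w+b\rho g_{k-1}$. For each $y$, define a distribution in $x$ by
$$\hat p_i(x\mid y)=\mathbb E_g\,\varphi_{i,x}\big(b\sqrt{1-\rho^2}\,g-y\big).$$
The vector $g_{k-1}$ is symmetric and independent of $(V_i,w)$. Condition on this pair and apply Lemma 5 to $\varphi_{i,V_i}(b\,\cdot-w)$. We obtain
$$H(V_i\mid W_{k-1})\le\mathbb E\log\frac1{\hat p_i(V_i\mid W_{k-1})}\le\frac{J_i}{1-4^{1-k}}\le J_i+6\cdot4^{-k}(B+\iota_i).$$
Substitute this and (9) into (8). The terms $J_i$ with $i\notin A_1$ cancel, and those with $i\in A_1$ have a negative sign. Hence
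$$h(W)-h(X)\le6B\sum_{k=1}^K4^{-k}|A_k|+2\sum_{i\in A}\iota_i .$$

**Step 5: averaging.** Average over the cohort and the labels. Removing this conditioning can only increase $h(X)$. We have $\mathbb E|A_k|\le m_k$ and $\Pr[i\in A]\le m_K/N$. By Lemma 6 and (6),
$$h(W)-h(X)\le\frac{6K\eta\sqrt B}b+\frac{6m_Kd\Lambda}N\le\frac{6(K+1)\eta\sqrt B}b\le C\eta\sqrt{sd}\,\Lambda^2 .$$
Adding (7) and using (5) completes the proof. ∎

### C. Proofs of the Lower Bounds

**Proof of Lemma 1.** Let $\gamma_0^2=\Gamma/(16C_0\Lambda)$. By (3), $\gamma_0N\ge1$ once $N\ge N_0$. Take $\gamma=\lceil\gamma_0N\rceil/N\in[\gamma_0,2\gamma_0]$ and $R=F/\gamma$. Then $\gamma\le1/2$, $R\ge2$ and $D\le F/(4\gamma^2)$. The initial gap is at most $\gamma R=F$.

Run the protocol for both signs with the same seed, cohorts and noise. Agents with zero loss send identical uploads in the two runs. The other agents form a fraction $\gamma$ of each cohort in expectation, so
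$$\mathbb E|\langle\theta,w_+^t-w_-^t\rangle|\le2\gamma D\le R/2.$$
With probability at least $1/2$, this difference is less than $R$. In that case one of the runs has $|\langle\theta,w^t\rangle-\varsigma R|>R/2\ge1$, and its gradient has norm $\gamma$. Averaging over the sign gives error at least $\gamma^2/4$. ∎

**Proof of Lemma 3.** Fix the seed and $t\in[T/2,T]$. We first work without conditioning on $Z$.

Define $\mathsf N(v)=\frac d{2\pi e}e^{2h(v)/d}$, which satisfies $\mathsf N(v)\le\mathbb E\|v\|^2$. The entropy power inequality [18] states that $\mathsf N(v+v')\ge\mathsf N(v)+\mathsf N(v')$ for independent vectors with densities and finite second moments.

Put $n_j=\mathsf N(w^j+\nu g)$ and $\kappa=C_1\Lambda^2D/T$, for a large absolute constant $C_1\ge2$. If $\kappa\le1$, then Lemma 2 applies, and
$$n_{j+1}\ge e^{-\kappa}n_j+d\tau^2 .$$
Since $D\ge1$, we have $\kappa t\ge1$, and summing the series gives $n_t\ge d\tau^2/(2\kappa)$. If $\kappa>1$, the same bound follows from $n_t\ge d\tau^2$.

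Let $\mu=db^2\Gamma=\Gamma/(640\Lambda)$. By (4) and $Fa^2\ge\Gamma^2$,
$$n_t\ge\frac{Da^2}{2C_1\Lambda^2}=:x\mu,\qquad x\ge\frac{320\,C_0}{C_1}. \tag{10}$$

It remains to rule out that this entropy comes from a rare event. Let $v=w^t+\nu g$ and $\bar z=\frac1N\sum_iz_i$. We have $d\nu^2\le\mu$ and $\mathbb E\|\bar z\|^2\le\mu$. Take $C_0\ge C_1$, so that $x\ge1$. Using $D=2C_1\Lambda^2x\mu/a^2$, $a^2\ge d/(sN^2)$ and $\Lambda\le N$, we get
$$\mathbb E\|v\|^2\le2D^2(d/s+a^2)+\mu\le CN^8x^2\mu .$$

Suppose that $\mathbb E\min\{\|w^t-\bar z\|^2,1/4\}\le\mu$. Then the event $E=\{\|w^t-\bar z\|>1/2\}$ has probability $q\le4\mu\le1/(160\Lambda)$, and $\mathbb E[\|v\|^2\mathbf 1_{E^c}]\le9\mu$. Use $h(v)\le H(\mathbf 1_E)+h(v\mid\mathbf 1_E)$, and bound each conditional entropy by its second moment. This gives
$$n_t\le e^{(1+2/d)H(\mathbf 1_E)}(9\mu)^{1-q}(CN^8x^2\mu)^q\le C'\mu\sqrt x,$$
where $C'$ does not depend on $C_0$. For large $C_0$ this contradicts (10). Therefore
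$$\mathbb E\min\{\|w^t-\bar z\|^2,1/4\}>\mu. \tag{11}$$
This holds for every seed, so it also holds on average over the seed.

Finally, $\mathbb Ee^{\|g\|^2/4}=2^{d/2}$ gives
$$\Pr\big[\max_i\|z_i\|>1/4\big]\le N2^{d/2}e^{-10d\Lambda}\le\mu.$$
Outside this event, $f(0)-\inf f\le1/32\le F$. Also $\nabla f(w)=w-\bar z$ whenever $\|w-\bar z\|\le1/2$. Convexity then gives $\|\nabla f(w)\|\ge\min\{\|w-\bar z\|,1/2\}$ for all $w$. By (11), the conditional expected error is at least $3\mu/4$. ∎

**Proof of Theorem 3.** First suppose $D\le F/\Gamma$. Give every agent the loss $\frac\Gamma2\ell(\langle\theta,w\rangle-R)$ with $R=2F/\Gamma\ge2$. The initial gap is at most $F$. The value $\langle\theta,w^t\rangle$ is at most $R/2$ plus a centered Gaussian. So with probability at least $1/2$, the gradient has norm $\Gamma/2$.

Now suppose $D>F/\Gamma$, and give every agent the loss $\ell(w)$. Let $x=\min\{a,1\}^2/256$ and $m=\lceil xT\rceil\le t$. Write
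$$w^t=y+\tau\sqrt m\,g+e,\qquad y=w^{t-m}+u^{t-m}.$$
Here $g$ is the normalized sum of the last $m$ noise vectors, and is independent of $y$. The vector $e$ is the sum of the last $m-1$ aggregated updates, so
$$\|e\|_1\le xT\eta\sqrt s=xD\sqrt d.$$

Each coordinate of $y+\tau\sqrt m\,g$ has absolute value below $\tau\sqrt m/4$ with probability at most $1/5$. By Markov's inequality, with probability at least $3/5$ the $\ell_1$ norm of this vector is at least $d\tau\sqrt m/8\ge Da\sqrt{dx}/8$. On that event,
$$\|w^t\|\ge\frac{\|w^t\|_1}{\sqrt d}\ge D\sqrt x\Big(\frac a8-\sqrt x\Big)\ge\frac{Da\min\{a,1\}}{256}\ge\frac\Gamma{256}.$$
The last step uses $Fa\min\{a,1\}\ge\Gamma^2$. Since $\|\nabla\ell(w)\|=\min\{\|w\|,1\}$, the theorem follows. ∎

**Proof of Theorem 1.** Take $C_0$ from Lemma 3 and then $N_0$ from Lemma 1. If $N\ge\max\{N_0,d/s\}$, one of these two lemmas applies. If $N<d/s$, then $a\ge1$ and $\Gamma=1$. If $N<N_0$, then $\Gamma\ge1/N_0$. In both of these cases Theorem 3 gives error at least $c\Gamma$. ∎

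### D. Proofs of the Upper Bounds

We use an importance-sampling sparsifier. Given $x\ne0$ with $\|x\|\le1$, let $x_{(1)},\dots,x_{(d)}$ be its restrictions to the $d$ cyclic intervals of length $s$. Put $\bar x=\frac1d\sum_j\|x_{(j)}\|$. By Cauchy–Schwarz, $\bar x\le\sqrt{s/d}$. Choose $j$ with probability $\|x_{(j)}\|/(d\bar x)$, and return
$$\mathsf{Sp}(x)=\sqrt{d/s}\;\bar x\,\frac{x_{(j)}}{\|x_{(j)}\|}.$$
Set $\mathsf{Sp}(0)=0$. Then $\mathsf{Sp}(x)\in\mathcal U_s$ and $\mathbb E\,\mathsf{Sp}(x)=\sqrt{s/d}\,x$.

**Proof of Theorem 2.** Let $U_i^t=-\mathsf{Sp}(\nabla f_i(w^t))$. The conditional mean of $u^t$ is $-(D/T)\nabla f(w^t)$, and the condition on $T$ gives $\eta^2\le d\tau^2$. By smoothness,
$$\mathbb Ef(w^{t+1})\le\mathbb Ef(w^t)-\frac DT\,\mathbb E\|\nabla f(w^t)\|^2+d\tau^2 .$$
Sum over $t=0,\dots,T$, where the last step is used only in the analysis. By (4), the average error is at most $F/D+2Da^2$. This equals $3\sqrt Fa$ for $D=\sqrt F/a$. The error is also always at most $1$. ∎

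**Proof of Theorem 4.** Let $\gamma^2=\sqrt{Fd}\,\beta+Fa^2$. Since gradients are bounded by $1$, it suffices to prove the bound $C\gamma^2$ when $\gamma\le1$. Take $D=64F/\gamma$ and $T=2n$, with $n$ sufficiently large in terms of $d,s,\beta,F$. In particular, $\eta^2\le d\tau^2$.

The agents first use the model increments as a channel to compute a good point. They then steer the model to that point.

*Rounds $t<n$.* The agents maintain a common point $x^t$, with $x^0=0$. Let $\Pi_t$ consist of the first $s$ rows of a fresh Haar orthogonal matrix drawn from the seed. With $v_i=\nabla f_i(x^t)$, agent $i$ uploads $\|v_i\|\Pi_tv_i/\|\Pi_tv_i\|$ in the first $s$ coordinates, or zero if $\Pi_tv_i=0$.

Let $y^t$ be the first $s$ coordinates of $(w^{t+1}-w^t)/\eta$, and let $\chi=\mathbb E\|\Pi_t\theta\|$. Every agent computes
$$\hat v^t=\Pi_t^\top y^t/\chi,\qquad x^{t+1}=x^t-\alpha\hat v^t,\qquad \alpha=F/(\gamma^2n).$$
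By rotation invariance, $\hat v^t$ is conditionally unbiased for $\nabla f(x^t)$.

The second moment of $\|\Pi_t\theta\|$ is $s/d$, and its fourth moment is at most $3(s/d)^2$. Hölder's inequality gives $\chi^2\ge s/(3d)$. Thus
$$\|\hat v^t\|^2\le\Omega_t:=\frac{6d}s\big(1+\beta^2T\|\xi^t_{1:s}\|^2\big).$$
The $\Omega_t$ are independent, with mean at most $13nd\beta^2$ for large $n$. Since $\gamma^4\ge Fd\beta^2$, the sum $\alpha^2\sum_{t<n}\Omega_t$ has mean at most $13F$. Its variance tends to zero as $n\to\infty$.

Smoothness gives
$$Q:=\alpha\sum_{t<n}\|\nabla f(x^t)\|^2\le F+M+\frac{\alpha^2}2\sum_{t<n}\Omega_t,$$
where $M=\alpha\sum_{t<n}\langle\nabla f(x^t),\nabla f(x^t)-\hat v^t\rangle$ is a sum of martingale differences. Hence $\mathbb EQ\le8F$ and
$$\mathbb EM^2\le\alpha\,\mathbb E\Omega_0\,\mathbb EQ\le104\gamma^2F.$$
By Chebyshev's inequality and $F\ge1$, we have $Q\le9F$ with probability at least $1-C\gamma^2$.

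Draw $j$ uniformly from $\{0,\dots,n-1\}$ using the seed, and let $\hat x=x^j$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le8\gamma^2$, and
$$\|\hat x\|\le\sqrt{\alpha nQ}+\Big\|\alpha\sum_{t<j}\big(\hat v^t-\nabla f(x^t)\big)\Big\|.$$
The last term has second moment at most $13F$. So $\|\hat x\|\le4F/\gamma=D/16$ with probability at least $1-C\gamma^2$.

The uploads have conditional mean zero, because $\Pi_t$ and $-\Pi_t$ have the same law. Thus $\mathbb E\|w^n\|^2\le n(\eta^2+d\tau^2)\le D^2a^2\le D^2\gamma^2$. It follows that the event
$$E=\{\|w^n-\hat x\|\le D/8\}$$
has probability at least $1-C\gamma^2$.

*Rounds $t\ge n$.* Put
$$\rho=8Da^2,\qquad \kappa=\frac D{T\rho},\qquad z^t=\frac{w^t-\hat x}\rho,\qquad r(z)=\sqrt{1+\|z\|^2}.$$
Every agent uploads $-\mathsf{Sp}(z^t/r(z^t))$. The increment $\zeta=z^{t+1}-z^t$ has conditional mean $-\kappa z^t/r(z^t)$, and $\|\zeta\|\le(\eta+\tau\|\xi^t\|)/\rho$.

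With $D$ fixed, $\eta$ is of order $1/T$, $\tau$ is of order $T^{-1/2}$, and $d\tau^2/\rho^2=\kappa/8$. So for large $T$ we have $\kappa\le1$, and the conditional mean of $e^{\|\zeta\|}\|\zeta\|^2$ is at most $\kappa/4$.

The function $\Psi=e^r$ satisfies $\|\nabla^2\Psi\|\le2\Psi$, and $r$ is $1$-Lipschitz. Taylor's theorem gives
$$\mathbb E[\Psi(z^{t+1})\mid\text{past}]\le\Psi(z^t)\Big(1-\frac{\kappa\|z^t\|^2}{1+\|z^t\|^2}+\frac\kappa4\Big)\le\Big(1-\frac\kappa4\Big)\Psi(z^t)+3\kappa.$$
The last step treats $\|z^t\|\ge1$ and $\|z^t\|<1$ separately.

On $E$ we have $r(z^n)\le1+D/(8\rho)=1+n\kappa/4$. Iterating for $n$ rounds gives $\mathbb E[\Psi(z^T)\mathbf 1_E]\le e+12$. Since $\|z\|^2\le\Psi(z)$ and $\rho\le512\gamma$,
$$\mathbb E\big[\|w^T-\hat x\|^2\mathbf 1_E\big]\le C\gamma^2 .$$
Use smoothness on $E$ and $\|\nabla f\|\le1$ outside $E$ to conclude that $\mathbb E\|\nabla f(w^T)\|^2\le C\gamma^2$. ∎

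## References

[1] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

[2] A. Cheng, P. Wang, X. S. Zhang, J. Cheng. Differentially private federated learning with local regularization and sparsification. CVPR, 2022. arXiv:2203.03106.

[3] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[4] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[5] X. Zhang, X. Chen, M. Hong, Z. S. Wu, J. Yi. Understanding clipping for federated learning: Convergence and client-level differential privacy. ICML, 2022.

[6] Harnessing sparsification in federated learning: A secure, efficient, and differentially private realization. arXiv:2511.07123, 2025.

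[7] R. Hu, Y. Guo, Y. Gong. Federated learning with sparsified model perturbation: Improving accuracy under client-level differential privacy. arXiv:2202.07178, 2022.

[8] H. Zhang, F. Xie. When do fewer coordinates suffice in DP-SGD? arXiv:2606.04375, 2026.

[9] Z. Li, H. Zhao, B. Li, Y. Chi. SoteriaFL: A unified framework for private federated learning with communication compression. NeurIPS, 2022.

[10] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. arXiv:2304.01541, 2023.

[11] A. Beznosikov, S. Horváth, P. Richtárik, M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.

[12] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML, 2023.

[13] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

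[14] G. N. Nair, R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim., 2004.

[15] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.

[16] J. Liu, A. Özgür. Capacity upper bounds for the relay channel via reverse hypercontractivity. IEEE Trans. Inf. Theory, 2020.

[17] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 180, 1982.

[18] T. M. Cover, J. A. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.
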